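# Round Lower Bounds for Arbitrary Protocols in High-Dimensional Nonconvex Consensus and Nonconvex-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex consensus problems with private constraint sets are a standard source of nonconvex-concave (NC-C) minimax problems. Existing lower bounds for these problems restrict what the agents may compute, so they do not rule out savings from stronger local solvers or longer messages. We let each of $N$ agents know its data completely, compute without limit, and send $b$ arbitrary bits per edge per round. Consider $L$-smooth objectives and convex sets that lie in a ball of radius $D$ and share a ball of radius $\theta D$, with $\theta\ge0$ below an absolute constant. If $K=LD/\epsilon$ is large and the dimension is at least $K^{30}\ln(Nb)$, then on every connected graph $\mathcal G$, finding an $\epsilon$-KKT point requires
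$$\Omega\big(\operatorname{diam}(\mathcal G)\,K^2\min\{\sqrt{K/\theta},\,K\}\big)$$
rounds. The order is $\epsilon^{-5/2}$ for fixed $\theta>0$ and $\epsilon^{-3}$ without a constraint qualification. The bound holds even if the objective is public and only two sets are private. For small $\epsilon$, a first-order protocol with short messages attains it within a factor $O(\sqrt{\log N})$. Under the same dimension condition, game stationarity in a smooth NC-C finite sum split between two machines requires $\Omega(K^{5/2})$ rounds.

## I. Introduction

Many learning and control tasks are solved by agents that keep their own data and exchange messages over a network. Two basic models are the finite-sum NC-C problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \frac1N\sum_{i=1}^N f_i(x,y) \tag{1}$$
and the consensus problem with private convex sets
$$\min_{x\in\mathbb R^d}\ \frac1N\sum_{i=1}^N f_i(x)\quad\text{s.t.}\quad x\in\Omega_1\cap\dots\cap\Omega_N. \tag{2}$$
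Jiang, Zhu, Zheng and So [1] give variance-reduced smoothed gradient descent-ascent methods for (1), with an iteration bound of $O(\epsilon^{-4})$. Their first motivating application is (2). On a network every iteration costs communication, so we ask how far the number of rounds can be reduced.

For first-order oracles, much is known. The exponent $4$ is tight for smoothed gradient descent-ascent with its prescribed step sizes [2]. Accelerated methods reach game stationarity in $\tilde O(\epsilon^{-5/2})$ gradient evaluations [3], and Pan, Zheng and Li [4] prove that $\Theta(\epsilon^{-5/2})$ is the deterministic oracle complexity. Randomized component-oracle bounds for Moreau stationarity appear in [5]. For convexly constrained problems such as (2), penalty methods take $O(\epsilon^{-3})$ steps in general [6] and $\tilde O(\epsilon^{-5/2})$ under Slater's condition [7]. The lower bounds in [8], [9] have order $\epsilon^{-2}$ times a conditioning factor and concern linear-span methods.

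None of these lower bounds applies to an agent that can read its own data. A hard instance built on a chain of length $n$ is described by $n$ vectors, and an agent could simply transmit them. The multi-round bounds for convex problems in [10], [11] also restrict local computation, and [11] treats unrestricted algorithms for a single round. Results for unrestricted protocols such as [12], [13] count total bits. To the best of our knowledge, it has remained open whether unrestricted protocols can improve the exponent $5/2$.

Our contributions are as follows.

- **A lower bound for arbitrary protocols.** For small $\epsilon$ and $\theta$, and dimension $d\ge K^{30}\ln(Nb)$, every randomized $b$-bit protocol for (2) needs $\Omega(\operatorname{diam}(\mathcal G)K^2\min\{\sqrt{K/\theta},K\})$ rounds (Theorem IV.1). Messages may therefore be exponentially long in $d/K^{30}$.
- **A lower bound for the minimax problem.** In the same model and dimension, (1) needs $\Omega(K^{5/2})$ rounds, already for two smooth components that are concave in $y$ (Theorem IV.2). Thus the exponent $4$ of [1] cannot be reduced below $5/2$ by any local processing.
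- **A nearly matching protocol.** For small $\epsilon$, projections and messages of $O(d\log(dNK))$ bits attain the first bound within $O(\sqrt{\log N})$ (Theorem V.1).

The construction uses several known ideas. The outer nonconvex chain comes from [14]. Inner chains were inserted into it in [15] and, for game stationarity, in [4]. We also use pointer jumping [16], [17], its simulation on networks [18], and exponentially many almost orthogonal vectors, as in [19]. The new step is to encode a whole pointer tree in two convex sets and one public smooth function, so that *every* approximate KKT point reveals the pointer path.

We write $[n]=\{1,\dots,n\}$, $\zeta_+=\max\{\zeta,0\}$ and $\zeta_-=\max\{-\zeta,0\}$, applied entrywise to vectors. The ball of radius $r$ about the origin is $\mathbb B(r)$. The projection onto $\Omega$ is $\Pi_\Omega$, and $\mathcal N_\Omega(x)$ is the normal cone. The vector $\xi_S$ agrees with $\xi$ on $S$ and vanishes elsewhere. All implied constants are absolute.

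## II. Motivating Applications

### A. Finite sums stored on several machines

Suppose machine $i$ stores the component $f_i$ of (1), and let $f$ be the average. As in [1], a pair $(x,y)\in\mathcal X\times\mathcal Y$ is *$\epsilon$-game-stationary* ($\epsilon$-GS) if
$$\operatorname{dist}(0,\nabla_xf(x,y)+\mathcal N_{\mathcal X}(x))\le\epsilon,\qquad \operatorname{dist}(0,-\nabla_yf(x,y)+\mathcal N_{\mathcal Y}(y))\le\epsilon .$$
Sampling components, keeping gradient tables and solving local subproblems exactly are all permitted in our model.

### B. Consensus over multi-agent networks

Let $\mathbf L$ be the graph Laplacian acting on stacked vectors, and let $\lambda_2$ be its smallest positive eigenvalue. In [1, Sec. II-A], problem (2) is solved through
$$\min_{x\in\prod_i\Omega_i}\ \max_{v\in\mathcal V}\ \sum_i f_i(x_i)+v^\top\mathbf Lx+\tfrac12x^\top\mathbf Lx,$$
where $\mathcal V$ is a large compact convex set. Suppose $(x,v)$ is $\epsilon'$-GS and $v$ is interior to $\mathcal V$. The dual condition gives $\|x_i-x_j\|\le2\epsilon'/\lambda_2$. Summing the blocks of the primal condition removes the Laplacian terms. Hence $x$ is an $\epsilon$-KKT point in the sense defined below, with $\epsilon=\epsilon'\max\{1,2L/\lambda_2\}$, and our lower bound applies to this approach.

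## III. Problem Description and Instance Design

### A. Assumptions and communication model

**Assumption III.1.** Each $f_i$ in (2) has an $L$-Lipschitz gradient on $\mathbb B(2D)$, and $\|\nabla f_i(0)\|\le LD$.

**Assumption III.2.** Each $\Omega_i$ is closed and convex with $0\in\Omega_i\subseteq\mathbb B(D)$. The intersection contains a ball of radius $\theta D$, where $\theta\in[0,1]$.

The case $\theta=0$ imposes no constraint qualification, and we then read $\sqrt{K/\theta}$ as $+\infty$.

**Definition III.1.** Points $x_i\in\Omega_i$ form an *$\epsilon$-KKT point* if $\|x_i-x_j\|\le\epsilon/L$ for all $i,j$, and there are $\nu_i\in\mathcal N_{\Omega_i}(x_i)$ with
$$\Big\|\frac1N\sum_i\nabla f_i(x_i)+\sum_i\nu_i\Big\|\le\epsilon .$$

**Definition III.2.** A *$b$-bit protocol* runs for a fixed number of synchronous rounds on a connected graph $\mathcal G$ with $N\ge2$ agents. Each agent knows $\mathcal G$, all parameters, shared random bits and a complete description of its own data. In each round it sends at most $b$ bits to each neighbor. Its messages and output are arbitrary functions of what it knows.

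### B. The hard instance

Fix smooth functions $\psi,\phi:\mathbb R\to[0,1]$ with these properties:

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\phi$ is nonincreasing, equals $1$ on $(-\infty,-7]$, equals $0$ on $[7,\infty)$, and satisfies $\phi'\le-1/20$ on $[-6,6]$.

Next fix small absolute constants $\eta,\vartheta_0>0$, and let $r$ exceed a large absolute constant. For $\vartheta\in[1/r,\vartheta_0]$, put
$$T=\lfloor\eta r^2\rfloor,\quad m=\lfloor\sqrt{\eta r/\vartheta}\rfloor,\quad n=Tm,\qquad \tau=r^{-4},\quad s=\lceil9r^{10}\rceil,\quad \mu=r^{-13}.$$
Then $m\ge2$ and $T(m+1)\le r^3$.

**Pointers.** Let $M\ge2$. A map $\pi$ assigns a letter in $[M]$ to every word over $[M]$ of length less than $n$. Player $\mathsf A$ knows $\pi$ on the words of even length, and player $\mathsf B$ knows it on those of odd length. We say that each player *owns* these words. The *true word* $p^*\in[M]^n$ is defined by $p^*_{l+1}=\pi(p^*_{\le l})$.

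**Nodes.** A node is a triple $a=(j,k,p)$ with $j\in[T]$, $0\le k\le m$ and $p\in[M]^{(j-1)m+k}$. It is *true* if $p$ is a prefix of $p^*$, and *false* otherwise. A player *refutes* $a$ if that player owns a proper prefix $p_{\le l}$ with $p_{l+1}\ne\pi(p_{\le l})$. The false nodes are exactly those refuted by at least one player. Let $\mathcal U$ be the set of *entrances* ($k=0$) and $\mathcal Z$ the set of *exits* ($k=m$).

**Code.** Fix unit vectors $e_a\in\mathbb R^{d-1}$, one per node, with $|\langle e_a,e_{a'}\rangle|\le\mu$ for $a\ne a'$. There are at most $r^3M^{r^3}$ nodes. By Hoeffding's inequality, normalized random sign vectors have this property with positive probability if
$$d\ge Cr^{29}\ln M. \tag{3}$$
We write a point of $\mathbb R^d$ as $X=(x,t)$ and set $\xi=Ex=(\langle e_a,x\rangle)_a$.

**Private sets.** Put $\omega_0=\omega_m=1$ and $\omega_k=m^{-1/2}$ for $0<k<m$. For $a=(j,k,p)$ with $k<m$, let $a^+=(j,k+1,p\,\pi(p))$ and define the *link*
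$$\ell_a(\xi)=m^{-1/2}\big(\xi_a/\omega_k-\xi_{a^+}/\omega_{k+1}\big).$$
Player $\mathsf P\in\{\mathsf A,\mathsf B\}$ lists $\ell_a(\xi)$ for all such nodes whose word it owns, and lists $\xi_a$ for all nodes it refutes. Let $h_{\mathsf P}(x)$ be the largest Euclidean norm of at most $s$ entries of this list. This is a seminorm that depends only on the input of $\mathsf P$. Define
$$\Omega_{\mathsf P}=\{(x,t)\in\mathbb B(r):h_{\mathsf P}(x)\le\vartheta t\}.$$

**Public objective.** For an entrance $a=(j,0,p)$, let $a^-=(j-1,m,p)$ be its predecessor. When $j=1$, read $\psi(\xi_{a^-})$ as $1$. Let $Z_a$ be the Euclidean norm of the numbers $(\xi_{a'}-2)_+$, where $a'$ ranges over the exits $(j,m,p')$ such that $p'$ extends $p$. Let $H(0)=Q(0)=0$, with $H'(\zeta)=\min\{\zeta,m\}$ and $Q'(\zeta)=\zeta\psi(|\zeta|/\tau)$. Define
$$\begin{aligned}g(\xi)={}&\sum_{a\in\mathcal U}\psi(\xi_{a^-})\big[\phi(\xi_a)(1-\psi(Z_a))-1\big]\\&+\sum_{a\in\mathcal Z}(\xi_a-5)_+^2+\frac12\sum_{a\in\mathcal U}(\xi_a+5)_-^2-H\Big(\big\|((\xi_a-5)_+)_{a\in\mathcal U}\big\|\Big),\end{aligned}$$
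$$F(x,t)=rt+g(Ex)+\tfrac12\|x\|^2-\sum_aQ\big((Ex)_a\big). \tag{4}$$
The function $F$ does not depend on $\pi$.

**Remark III.1.** The first sum in $g$ consists of *gates*. An active exit pushes the next entrance forward, and the push stops once that block is finished. The next two sums are *walls*. The last term is a *pit*, which keeps pushing an entrance that has run ahead of its exit. The pit is needed because the feasibility tolerance allows a gap of order $m$ between the two ends of a block. The last two terms of (4) penalize the part of $x$ that no codeword explains.

**Lemma III.1.** *There is an absolute constant $L_0\ge2$ such that $\nabla F$ is $L_0$-Lipschitz on $\mathbb B(2r)$ and $\|\nabla F(0)\|\le L_0r$. Moreover, $h_{\mathsf P}(x)\le3\|x\|$. Each $\Omega_{\mathsf P}$ is compact and convex, and it contains both $0$ and the ball of radius $\vartheta r/8$ about $X^\circ=(0,r/2)$.*

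The proof is in Appendix A.

## IV. Lower Bound Analysis

### A. Decoding property

The main step shows that approximate stationarity forces the agents to solve the pointer problem. It is proved in Appendix B.

**Proposition IV.1.** *Let each $\Omega_i$ be one of $\Omega_{\mathsf A}$, $\Omega_{\mathsf B}$ and $\mathbb B(r)$, with both of the first two occurring. Suppose that $X=(x,t)$, $X_i\in\Omega_i$ and $\nu_i\in\mathcal N_{\Omega_i}(X_i)$ satisfy*
$$\max_i\|X_i-X\|\le\eta,\qquad\Big\|\nabla F(X)+\sum_i\nu_i\Big\|\le\eta. \tag{5}$$
*Then $p^*$ is the only word $p$ with $\langle e_{(T,m,p)},x\rangle\ge2$.*

The next lemma is a form of the standard pointer-jumping bound. Appendix C gives a full proof.

**Lemma IV.1.** *Let $n$ be sufficiently large and $M=(nNb)^4$. Let $V_{\mathsf A},V_{\mathsf B}$ be sets of agents at distance $\ell\ge1$. Suppose the data in $V_{\mathsf P}$ depend only on the input of $\mathsf P$, and all other data are fixed. If a designated agent of a $b$-bit protocol outputs $p^*$ with probability at least $1/2$ for every $\pi$, then the protocol uses more than $(n-2)\ell$ rounds.*

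### B. Lower bound theorems

**Theorem IV.1.** *There are absolute constants $c,\theta_0,K_0>0$ with the following property. Let $\mathcal G$ be connected with $N\ge2$ agents, and suppose*
$$0\le\theta\le\theta_0,\qquad K=LD/\epsilon\ge K_0,\qquad d\ge K^{30}\ln(Nb).$$
*If a $b$-bit protocol returns an $\epsilon$-KKT point with probability at least $1/2$ on every instance satisfying Assumptions III.1 and III.2, then it uses at least*
$$c\,\operatorname{diam}(\mathcal G)\,K^2\min\{\sqrt{K/\theta},\,K\}$$
*rounds. This remains true if all $f_i$ equal one function known in advance and all but two of the sets equal $\mathbb B(D)$.*

*Proof.* Set
$$\lambda=\frac{2L_0\epsilon}{L\eta},\qquad r=\frac D\lambda=\frac{\eta K}{2L_0},\qquad\vartheta=\max\{8\theta,1/r\},\qquad\theta_0=\frac{\vartheta_0}8 .$$
Take $M=(nNb)^4$. Since $n\le r^3$ and $r\le K$, condition (3) holds for large $K_0$.

Give every agent the objective $(L\lambda^2/L_0)F(\cdot/\lambda)$. Give $\lambda\Omega_{\mathsf A}$ and $\lambda\Omega_{\mathsf B}$ to two agents at distance $\operatorname{diam}(\mathcal G)$, and give $\mathbb B(D)$ to all others. Both assumptions hold by Lemma III.1.

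At an $\epsilon$-KKT point, replacing each $\nabla f_i(x_i)$ by $\nabla f_i(x_1)$ increases the residual by at most $\epsilon$. After rescaling, $X=x_1/\lambda$ therefore satisfies (5). By Proposition IV.1, agent 1 can read $p^*$ from its output. Lemma IV.1 now gives the claim, because $n\ge c'r^2\sqrt{r/\vartheta}$ for an absolute $c'>0$. ∎

**Theorem IV.2.** *There are absolute constants $c,K_0>0$ with the following property. Let $K=LD/\epsilon\ge K_0$ and $d\ge K^{30}\ln(Nb)$. Suppose $\mathcal G$ contains two sets of at least $N/4$ agents each, at distance $\ell\ge1$.*

*Then there are known compact convex sets $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R^{2d}$, each contained in $\mathbb B(D)$, for which the following holds. Consider all instances of (1) whose components are concave in $y$, have $L$-Lipschitz gradients on $\mathcal X\times\mathcal Y$, and satisfy $\|\nabla f_i(0,0)\|\le LD$. Any $b$-bit protocol in which a designated agent outputs an $\epsilon$-GS point with probability at least $1/2$ on each such instance uses at least $c\,\ell K^{5/2}$ rounds.*

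The proof is in Appendix D. For two machines, the bound matches the $O(K^{5/2})$ gradient evaluations that suffice for this class by [4, Thm. 3.4].

## V. A Nearly Matching Protocol

We combine a distance penalty [20], softmax smoothing [21] and inexact proximal steps [6], [7]. Rescale so that $L=D=1$, and let $f$ be the average objective. Put
$$\Lambda=\frac{200}{\max\{\theta,\epsilon\}},\qquad\gamma=\frac{\epsilon}{16\ln(8N)},\qquad\kappa=\frac{2\Lambda}\gamma,$$
$$\rho_i(x)=\sqrt{\operatorname{dist}(x,\Omega_i)^2+\gamma^2}-\gamma,\qquad\Psi(x)=\Lambda\gamma\ln\Big(\frac1N\sum_ie^{\rho_i(x)/\gamma}\Big).$$
A root agent evaluates $\nabla f$, $\Psi$ and $\nabla\Psi$ by a broadcast and an aggregation on a breadth-first tree. A *run* consists of $\lceil2\sqrt{\kappa+2}\rceil$ steps of Nesterov's method on $\mathbb B(2)$.

**Algorithm 1.**

1. Set $x^0=0$ and $I=\lceil2000/\epsilon^2\rceil$.
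2. For $k=0,\dots,I-1$, form
$$G_k(x)=\langle\nabla f(x^k),x-x^k\rangle+\|x-x^k\|^2+\Psi(x).$$
Obtain $x^{k+1}$ by one run on $G_k$ from $x^k$, and record $G_k(x^k)-G_k(x^{k+1})$.
3. Select the index $k$ with the smallest record. Apply $O(\log(\kappa/\epsilon))$ successive runs to $G_k$ and broadcast the result $\hat x$.
4. Agent $i$ outputs $\Pi_{\Omega_i}(\hat x)$.

**Theorem V.1.** *Under Assumptions III.1 and III.2, for $K\ge1$, Algorithm 1 returns an $\epsilon$-KKT point. It is deterministic, uses messages of $O(d\log(dNK))$ bits, and takes*
$$O\Big(\operatorname{diam}(\mathcal G)\,\big(K^2+\ln\ln(8N)\big)\min\{\sqrt{K/\theta},K\}\sqrt{\ln(8N)}\Big)$$
*rounds.*

The proof is in Appendix E. If the hypotheses of Theorem IV.1 hold for this message length and $K^2\ge\ln\ln(8N)$, the two bounds differ by $O(\sqrt{\log N})$. For fixed $N$ they agree up to constants.

**Remark V.1.** Some restriction on $b$ is necessary. The root only queries points of a grid of size $(dNK)^{O(d)}$. With messages of $(dNK)^{O(d)}$ bits, the agents can answer all possible queries at once, and $O(\operatorname{diam}(\mathcal G))$ rounds suffice.

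## VI. Conclusion

In high dimension and at high accuracy, consensus with private convex sets takes order $\epsilon^{-5/2}$ rounds for a small fixed Slater radius, and order $\epsilon^{-3}$ rounds without one. Neither unlimited local computation nor messages of length $e^{d/K^{30}}/N$ improve these exponents. The lower bound $\epsilon^{-5/2}$ also holds for distributed NC-C finite sums.

We have not removed the factor $\sqrt{\log N}$ or optimized the exponent $30$. The hard sets have very long descriptions, so sets with short descriptions are not covered. The bounds concern rounds and do not determine the number of sampled component gradients.

## Appendix A. Useful Lemmas

For $\|x\|\le2r$ and $\xi=Ex$, let $S(x)=\{a:|\xi_a|>\tau\}$. Form $\hat S(x)$ by adding to $S(x)$ the first entrance and every entrance whose predecessor lies in $S(x)$.

**Lemma A.1.**

1. *If $|S|\le4s$ and $c$ is supported on $S$, then $\|(Ex')_S\|^2\le(1+4s\mu)\|x'\|^2$ for all $x'$, and $\|E^\top c\|^2\le(1+4s\mu)\|c\|^2$. Here $4s\mu=O(r^{-3})$.*
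2. *$|S(x)|<s$ and $|\hat S(x)|<2s$.*
3. *$\nabla g$ is globally Lipschitz with an absolute constant $L_g$. Moreover, $\nabla g(\xi)$ is supported on $\hat S(x)$ and equals $\nabla g(\xi_S)$ whenever $S\supseteq\hat S(x)$. The same statements hold for $\sum_aQ(\xi_a)$.*

*Proof.* Part 1 is Gershgorin's bound for the Gram matrix. If $S(x)$ contained $s$ nodes, part 1 would give $9r^2\le s\tau^2\le8r^2$. This proves part 2.

For part 3, the map $w\mapsto\psi'(\|w\|)w/\|w\|$ is bounded and Lipschitz, uniformly in the dimension. Hence $\psi(Z_a)$ has a bounded Lipschitz gradient, and so does each gate. Gates whose indices $j$ have equal parity use disjoint variables, so the sum of all gates has an $O(1)$-Lipschitz gradient.

The walls are separable. The gradient of the pit is minus the projection of $((\xi_a-5)_+)_{a\in\mathcal U}$ onto a ball of radius $m$. Also $|Q''|\le1+2\|\psi'\|_\infty$. This proves the Lipschitz statements.

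Finally, a gate vanishes locally when its predecessor is below $1$. The quantities $Z_a$, the walls and the pit ignore coordinates of modulus at most $1$. The function $Q'$ vanishes on $[-\tau,\tau]$. These facts give the support statements. ∎

*Proof of Lemma III.1.* Given $x,x'$, take $S=\hat S(x)\cup\hat S(x')$. Lemma A.1 gives
$$\|E^\top(\nabla g(Ex)-\nabla g(Ex'))\|\le\sqrt2L_g\|(E(x-x'))_S\|\le2L_g\|x-x'\|.$$
The term involving $Q$ is treated in the same way, and $\|\nabla F(0)\|\le r+O(1)$.

One player's links involve disjoint pairs of nodes, with coefficients of modulus at most $1$. Any $s$ entries of that player's list involve a set $S$ of at most $2s$ nodes. Their squares therefore sum to at most $3\|\xi_S\|^2\le6\|x\|^2$, so $h_{\mathsf P}(x)\le3\|x\|$.

On the stated ball about $X^\circ$, we have $h_{\mathsf P}(x)\le3\vartheta r/8\le\vartheta t$, and the norm is at most $r$. ∎

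**Lemma A.2.** *For $\beta\in[-7,7]^T$, let $y^*$ equal $\beta_j\omega_k$ at the true node in position $(j,k)$ and vanish at false nodes. Put $y=E^\top y^*$. Then $\|y\|\le\sqrt6\|\beta\|$ and $h_{\mathsf P}(y)=O(r^{-5})$. For $\|X\|\le2r$,*
$$\langle\nabla_xF(X),y\rangle=\langle\nabla g(\xi),y^*\rangle+O(1/r).$$

*Proof.* The norm bound follows from $\sum_k\omega_k^2\le3$ and Lemma A.1. Since $\|y^*\|_1\le7r^3$, we have $\|Ey-y^*\|_\infty\le7r^{-10}$.

A link joins either two true nodes or two false nodes, so every listed functional vanishes at $y^*$. Thus $h_{\mathsf P}(y)\le14\sqrt s\,r^{-10}$.

With $Q'$ applied entrywise, $\nabla_xF=E^\top(\nabla g(\xi)-Q'(\xi))+x$. The vector $\nabla g(\xi)-Q'(\xi)$ has norm $O(r)$ and fewer than $2s$ nonzero entries. Replacing $Ey$ by $y^*$ in its inner product therefore costs $O(r^{-4})$. Since $\langle x,y\rangle=\langle\xi,y^*\rangle$, the remaining error is
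$$|\langle\xi-Q'(\xi),y^*\rangle|\le2\tau\cdot7r^3=14/r.\qquad∎$$

## Appendix B. Proof of Proposition IV.1

We use stationarity only through the following consequence of (5):
$$X_i+V\in\Omega_i\ \text{ for all }i\quad\Longrightarrow\quad\langle\nabla F(X),V\rangle\ge-\eta\|V\|. \tag{6}$$
It holds because the premise gives $\langle\nu_i,V\rangle\le0$ for all $i$.

**Step 1: Consequences of near-feasibility.** We have $\|X\|\le2r$. Put $\sigma=\vartheta t+4\eta$. By (5) and Lemma III.1, $h_{\mathsf A}(x),h_{\mathsf B}(x)\le\sigma$.

Let $v_{j,k}$ be the entry of $\xi$ at the true node in position $(j,k)$, and write $u_j=v_{j,0}$ and $z_j=v_{j,m}$. There are $n\le s$ true links, so their squares sum to at most $2\sigma^2$. By telescoping and Cauchy–Schwarz, $|v_{j,k}/\omega_k-z_j|$ is at most $m$ times the Euclidean norm of the true links in block $j$. Hence
$$\|u-z\|\le2m\sigma,\qquad\|v\|\le\sqrt3\|z\|+\sqrt6\,m\sigma. \tag{7}$$

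Every false node is refuted by some player, and $|S(x)|<s$. Therefore
$$|\xi_a|\le\sigma\ \text{ for every false }a,\qquad\sum_{a\in S(x)\text{ false}}\xi_a^2\le2\sigma^2. \tag{8}$$

Let $\xi^*$ be the restriction of $\xi$ to the true nodes, and let $S$ be the union of $\hat S(x)$ and the true nodes. Each false node in $\hat S(x)\setminus S(x)$ has a distinct false predecessor in $S(x)$ of larger modulus. Thus $\|\xi_S-\xi^*\|\le2\sigma$, and Lemma A.1 gives
$$\|\nabla g(\xi)-\nabla g(\xi^*)\|\le2L_g\sigma. \tag{9}$$
Both gradients are supported on $S$.

The gradient $\nabla g(\xi^*)$ is supported on the true entrances and exits. There it equals the gradient of
$$\begin{aligned}\tilde g(u,z)={}&\sum_j\psi(z_{j-1})\big[\phi(u_j)(1-\psi(z_j-2))-1\big]\\&+\|(z-5)_+\|^2+\tfrac12\|(u+5)_-\|^2-H(\|(u-5)_+\|),\end{aligned}$$
where $z_0=2$. We record three facts.

- The gate sum has nonpositive partial derivatives.
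- Its derivatives in $u_j$ and $z_j$ vanish if $z_j\ge4$. Its derivative in $u_j$ also vanishes if $u_j\ge7$.
- The pit has derivative $-\alpha(u_j-5)_+$ in $u_j$, where $\alpha=\min\{1,m/\|(u-5)_+\|\}$.

**Step 2: The slack $\sigma$ is small.** Choose $\beta_j=7$ if $z_j<4$, and $\beta_j=5$ otherwise. Take $y,y^*$ from Lemma A.2 and put $Y=(y,5\eta/\vartheta)$.

We have $h_{\mathsf P}(y)\le\eta$ and $\|Y\|\le18\sqrt\eta\,r+5\eta r$. So every $\Omega_i$ contains the ball of radius $\eta$ about $Y$. Applying (6) with $V=Y-X$ gives
$$\langle\nabla F(X),X-Y\rangle\le3\eta r. \tag{10}$$

We now bound the left side from below. Put
$$W=\|(z-5)_+\|^2+\|(u+5)_-\|^2,\qquad U=\|x\|^2-\|\xi_{S(x)}\|^2.$$
Lemma A.1 gives $U\ge-O(1/r)$. Also $\langle x-E^\top Q'(\xi),x\rangle\ge U$.

Consider the contributions to $\langle\nabla g(\xi^*),\xi^*-y^*\rangle$.

- The gates contribute a nonnegative amount, by the choice of $\beta$.
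- The walls contribute at least $2\|(z-5)_+\|^2+\|(u+5)_-\|^2$.
- The pit contributes at least $-m\|(u-5)_+\|$. By (7), this is at least $-m\|(z-5)_+\|-2m^2\sigma$.

Their sum is at least $W-m^2/4-2m^2\sigma$. Since $\|(\xi-y^*)_S\|\le4r$, (9) shows that passing from $\nabla g(\xi^*)$ to $\nabla g(\xi)$ costs at most $8L_gr\sigma$.

Insert these bounds, Lemma A.2 and $t=(\sigma-4\eta)/\vartheta$ into (10). The result is
$$\frac{r\sigma}\vartheta+W+U\le\frac{9\eta r}\vartheta+3\eta r+\frac{m^2}4+(2m^2+8L_gr)\sigma+O(1/r).$$
Recall that $m^2\le\eta r/\vartheta$. Take $\eta\le1/8$ and $\vartheta_0\le\min\{1/4,1/(32L_g)\}$. Then
$$\frac{r\sigma}{2\vartheta}+W+U\le\frac{10\eta r}\vartheta+O(1/r).$$
Using $1/\vartheta\le r$, we conclude that
$$\sigma\le21\eta,\qquad W\le11\eta r^2,\qquad U\le11\eta r^2. \tag{11}$$

**Step 3: The ball constraint is inactive.** By (7), (8) and (11),
$$|t|\le21\eta r,\qquad\|z\|\le5\sqrt T+2\sqrt W+2m\sigma,\qquad\|x\|^2\le U+\|v\|^2+2\sigma^2.$$
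Since $T,m^2\le\eta r^2$, it follows that $\|X\|=O(\sqrt\eta\,r)$. For small $\eta$, this gives $\|X\|\le r/2$.

Moreover, every false coordinate has modulus at most $21\eta<1$. Hence $\nabla g(\xi)=\nabla g(\xi^*)$.

**Step 4: Each block is almost balanced.** Let $\Gamma_j=\partial_{u_j}\tilde g+\partial_{z_j}\tilde g$. For any unit vector $\beta$, take $y$ from Lemma A.2 and set $V=(y,\max_{\mathsf P}h_{\mathsf P}(y)/\vartheta)$.

The triangle inequality for $h_{\mathsf P}$ and Step 3 show that $X_i+V\in\Omega_i$ for all $i$. The last coordinate of $V$ is $O(r^{-4})$. So (6) gives $\langle\Gamma,\beta\rangle\ge-\sqrt6\,\eta-O(1/r)$. As $\beta$ was arbitrary,
$$\|\Gamma\|\le3\eta. \tag{12}$$

**Step 5: The pit acts at full strength.** Consider $j$ with $u_j>5$. If $z_j\le5$, then $u_j-5\le|u_j-z_j|$. If $z_j>5$, the gate derivatives vanish, so
$$\Gamma_j=2(z_j-5)-\alpha(u_j-5)\ge(u_j-5)-2(u_j-z_j).$$
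In both cases $u_j-5\le|\Gamma_j|+2|u_j-z_j|$. Consequently
$$\|(u-5)_+\|\le3\eta+84\eta m\le m,$$
and $\alpha=1$.

**Step 6: Every block is finished.** Suppose $z_j<2$ for some $j$, and take the first such index. Then $\psi(z_{j-1})=1$ and $\psi(z_j-2)=0$, and the wall on $z_j$ is inactive. Hence
$$\Gamma_j\le\phi'(u_j)-(u_j-5)_+-(u_j+5)_-\le-1/20.$$
This contradicts (12) when $\eta<1/60$. Thus $z_T\ge2$, while all false coordinates have modulus below $1$. ∎

## Appendix C. Proof of Lemma IV.1

Draw $\pi$ uniformly. By averaging, we may fix all randomness of the protocol.

**Reduction to two players.** Suppose the protocol uses at most $(n-2)\ell$ rounds, and divide them into phases of $\ell$ rounds. A message sent from $V_{\mathsf B}$ during a phase cannot affect any message sent from $V_{\mathsf A}$ during that phase, and conversely.

Thus a player who knows the other group's messages from earlier phases can compute its own group's messages in the current phase. The players exchange these lists simultaneously. After at most $n-2$ exchanges, one of them can compute the designated output. That player announces its last letter in one further exchange.

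We may pad to exactly $n-1$ exchanges of fixed-length messages. Their total length $b_{\rm tot}$ is at most
$$2nN^2(b+1)+\lceil\log_2M\rceil\le9nN^2b.$$

**Each exchange reveals at most one pointer.** Let $\mathcal T_l$ be the transcript of the first $l$ exchanges, and put $\mathcal H_l=(\mathcal T_l,p^*_{\le l})$. Let $\varepsilon_l$ be the expected total variation distance between the law of $p^*_{l+1}$ given $\mathcal H_l$ and the uniform law. Then $\varepsilon_0=0$.

Fix $l\le n-2$. By symmetry, suppose $\mathsf A$ owns the words of length $l$. Each value of $\mathcal H_l$ is specified by one condition on each player's input. The two inputs are therefore independent given $\mathcal H_l$.

Let $m_{\mathsf A},m_{\mathsf B}$ be the next messages, and put $Y_i=\pi(p^*_{\le l}\,i)$ for $i\in[M]$. Given $\mathcal H_l$, the pairs $(m_{\mathsf A},p^*_{l+1})$ and $(m_{\mathsf B},Y)$ are independent. Let $\delta_i\in[0,1]$ be the distance from uniform of the law of $Y_i$ given $(\mathcal H_l,m_{\mathsf B})$. Since $p^*_{l+2}=Y_{p^*_{l+1}}$,
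$$\varepsilon_{l+1}=\mathbb E\,\delta_{p^*_{l+1}}\le\varepsilon_l+\frac1M\sum_i\mathbb E\,\delta_i .$$

Given $p^*_{\le l}$ alone, the $Y_i$ are independent and uniform. Hence their mutual informations, in bits, satisfy
$$\sum_iI(Y_i;\mathcal T_l,m_{\mathsf B}\mid p^*_{\le l})\le b_{\rm tot}.$$
Pinsker's and Jensen's inequalities give $\varepsilon_{l+1}\le\varepsilon_l+\sqrt{b_{\rm tot}/M}$.

The announced letter is a function of $\mathcal T_{n-1}$. It therefore equals $p_n^*$ with probability at most
$$\frac1M+n\sqrt{b_{\rm tot}/M}\le\frac1M+\frac3{\sqrt n}<\frac12.\qquad∎$$

## Appendix D. Proof of Theorem IV.2

Take $\vartheta=\vartheta_0$, $\mathcal X=\mathbb B(2r)$ and $\mathcal Y=\mathbb B(C_0r)\times\mathbb B(C_0r)$, where $C_0$ is a large absolute constant. Define
$$\varphi_{\mathsf P}(y)=\max_{X\in\Omega_{\mathsf P}}\{\langle y,X\rangle-\tfrac12\|X\|^2\}.$$
This function is convex, and $\nabla\varphi_{\mathsf P}=\Pi_{\Omega_{\mathsf P}}$.

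Let $V_{\mathsf A},V_{\mathsf B}$ be the two sets of agents. Give each agent in $V_{\mathsf P}$ the component
$$F(X)+\frac N{|V_{\mathsf P}|}\Big(\langle y_{\mathsf P},X\rangle-\varphi_{\mathsf P}(y_{\mathsf P})-\tfrac12\|X\|^2\Big),$$
and give every other agent $F(X)$. These components are concave in $(y_{\mathsf A},y_{\mathsf B})$. Their gradients are Lipschitz with an absolute constant $L_1\ge L_0$ and have norm at most $L_0r$ at the origin.

Consider an $(\eta/3)$-GS point. Put $X_{\mathsf P}=\Pi_{\Omega_{\mathsf P}}(y_{\mathsf P})$ and $\nu_{\mathsf P}=y_{\mathsf P}-X_{\mathsf P}\in\mathcal N_{\Omega_{\mathsf P}}(X_{\mathsf P})$. There are $\alpha_0,\alpha_{\mathsf A},\alpha_{\mathsf B}\ge0$, each positive only if its ball constraint is active, such that
$$\Big\|\nabla F(X)+\sum_{\mathsf P}(\nu_{\mathsf P}+X_{\mathsf P}-X)+\alpha_0X\Big\|\le\frac\eta3,\qquad\|X_{\mathsf P}-X+\alpha_{\mathsf P}y_{\mathsf P}\|\le\frac\eta3. \tag{13}$$

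Since $0\in\Omega_{\mathsf P}$, we have $\langle\nu_{\mathsf P},y_{\mathsf P}\rangle\ge0$. The ball in Lemma III.1 gives $\langle\nu_{\mathsf P},X_{\mathsf P}-X^\circ\rangle\ge\vartheta_0r\|\nu_{\mathsf P}\|/8$. Combined with the second inequality in (13), these facts yield
$$\langle\nu_{\mathsf P},X-X^\circ\rangle\ge\vartheta_0r\|\nu_{\mathsf P}\|/16.$$
Also $\langle\alpha_0X,X-X^\circ\rangle\ge0$. Testing the first inequality in (13) against $X-X^\circ$ therefore gives
$$\frac{\vartheta_0r}{16}\sum_{\mathsf P}\|\nu_{\mathsf P}\|\le3r(3L_0r+6r+\eta).$$

For large $C_0$, this forces $\|y_{\mathsf P}\|<C_0r$, so $\alpha_{\mathsf P}=0$. Then $\|X-X_{\mathsf P}\|\le\eta/3$, which gives $\|X\|<2r$ and $\alpha_0=0$. Thus (13) implies (5), and $X$ reveals $p^*$.

Finally, scale the variables by $\lambda=3L_1\epsilon/(L\eta)$ and the function values by $L\lambda^2/L_1$. Take $r=D/(2C_0\lambda)=\Theta(K)$ and $M=(nNb)^4$. Condition (3) holds as before, and $n=\Omega(K^{5/2})$. Lemma IV.1 completes the proof. ∎

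## Appendix E. Proof of Theorem V.1

**The penalty.** Write $d_i(x)=\operatorname{dist}(x,\Omega_i)$. The function $\rho_i$ is convex, with
$$\nabla\rho_i(x)=\frac{x-\Pi_{\Omega_i}(x)}{\sqrt{d_i(x)^2+\gamma^2}}\in\mathcal N_{\Omega_i}(\Pi_{\Omega_i}(x)).$$
This gradient has norm at most $1$ and is $1/\gamma$-Lipschitz. Hence $\Psi$ is convex and its gradient is $\kappa$-Lipschitz. That gradient is $\nabla\Psi=\Lambda\sum_i\lambda_i\nabla\rho_i$, where $\lambda_i\propto e^{\rho_i/\gamma}$ and $\sum_i\lambda_i=1$. Also $\Psi\ge\Psi(0)=0$ and
$$\Psi(x)\ge\Lambda\big(\max_id_i(x)-\epsilon/16\big). \tag{14}$$

**Feasibility of the exact step.** Let $x^+$ minimize $G_k$ on $\mathbb B(2)$. Since $\|\nabla f\|\le3$ on this ball, $G_k(x^+)\le G_k(0)$ gives $\Psi(x^+)\le10$. By (14),
$$\max_id_i(x^+)\le10/\Lambda+\epsilon/16<1.$$
Thus $x^+$ is interior to $\mathbb B(2)$, and
$$\nabla f(x^k)+2(x^+-x^k)+\nabla\Psi(x^+)=0. \tag{15}$$

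We claim that $\max_id_i(x^+)\le\epsilon/8$. If $\theta\le\epsilon$, this follows from the bound above.

Otherwise, let $x^\circ$ be the center of the common ball. Then $\langle\nabla\rho_i(x^+),x^+-x^\circ\rangle\ge\theta\|\nabla\rho_i(x^+)\|$. By (15), $\|\nabla\Psi(x^+)\|\le11$, so
$$\sum_i\lambda_i\|\nabla\rho_i(x^+)\|\le33/(\Lambda\theta)<1/6.$$
Suppose some $d_i(x^+)$ exceeded $\epsilon/8=2\gamma\ln(8N)$. Then the indices with $d_i\le\gamma$ would have total weight below $1/2$. All other indices have $\|\nabla\rho_i\|\ge1/\sqrt2$, which contradicts the last display. This proves the claim.

**Progress.** We use the following result of d'Aspremont [22]. Let $G$ be convex on $\mathbb B(2)$, with a $\kappa'$-Lipschitz gradient that is evaluated with error at most $\zeta$. Then $j$ steps of Nesterov's method from $x$ leave an optimality gap of at most $2\kappa'\|x-x^*\|^2/j^2+12\zeta$, where $x^*$ is a minimizer.

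Since $G_k$ is $2$-strongly convex, each run halves its gap up to an error $12\zeta$. Smoothness of $f$ gives
$$(f+\Psi)(x^{k+1})\le(f+\Psi)(x^k)-\big[G_k(x^k)-G_k(x^{k+1})\big].$$
The bracketed decreases sum to at most $4$, so the smallest is at most $\epsilon^2/500$.

Let $\zeta$ be a sufficiently small inverse polynomial in $K$ and $N$, and compute the records to accuracy $\zeta$. The selected index then satisfies
$$\|x^k-x^+\|^2\le G_k(x^k)-G_k(x^+)\le\epsilon^2/64.$$
The final runs give $\|\hat x-x^+\|\le\epsilon/(8\kappa)$.

**The KKT conditions.** Put $x_i=\Pi_{\Omega_i}(\hat x)$ and $\nu_i=\Lambda\lambda_i(\hat x)\nabla\rho_i(\hat x)\in\mathcal N_{\Omega_i}(x_i)$. Then $\|x_i-\hat x\|\le\epsilon/4$, so $\|x_i-x_j\|\le\epsilon/2$ and $\|x_i-x^k\|\le\epsilon/2$. By (15), the residual in Definition III.1 is at most $\epsilon/2+\epsilon/4+\epsilon/8<\epsilon$.

**Communication.** Round all transmitted numbers toward zero on a fine grid. To evaluate $\Psi$ and $\nabla\Psi$, each subtree sends $\ln\sum_ie^{\rho_i/\gamma}$ and the corresponding weighted mean of its vectors $\nabla\rho_i$. The gradient $\nabla f$ is aggregated by partial sums.

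Rounding errors are amplified by at most a polynomial in $d,N,K$, so $O(\log(dNK))$ bits per coordinate suffice. Each evaluation takes at most $2\operatorname{diam}(\mathcal G)$ rounds. There are $O((K^2+\log(\kappa K))\sqrt\kappa)$ evaluations, which gives the stated bound. ∎
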